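# The price of fixed mini-batches in functional constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mini-batch stochastic subgradient projection evaluates $\tau$ of $m$ functional constraints per iteration and takes a Polyak step on the most violated one. The batch may be drawn afresh (nice sampling) or taken from a fixed partition, and the existing analysis gives both choices the same guarantee. We ask whether a well-chosen partition really is as good as fresh batches. For $\tau^2\le m$ we show that it is not, and that the loss in the constant governing convergence depends on the type of constraints. For convex constraints the best partition can lose a factor of order $\tau$. With $d$ partitions the worst-case loss is exactly of order $\tau^{1/d}$, so $\Theta(\log\tau)$ partitions are necessary and sufficient for a bounded loss. For linear inequalities in $\mathbb R^n$ the worst-case loss of the best partition is $\min(\tau,n)$, up to a factor $O(\log m)$. For linear equations it is exponentially smaller: a partition computed by semidefinite programming loses only $O(\log\tau)$, and there are systems on which every partition loses $\Omega(\log\tau/\log\log\tau)$.

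## 1. Introduction

We study the convex problem

$$
\min_{x\in\mathcal Y\subseteq\mathbb R^n}F(x)\quad\text{subject to}\quad h_j(x)\le0\quad\forall j=1:m, \tag{1}
$$

where projection onto $\mathcal Y$ is cheap, but $m$ is too large to inspect all constraints at every iteration. Such problems arise in robust classification, scenario-based control and constrained regression. Random feasibility methods [2, 3, 4] handle them by correcting one sampled constraint at a time. In the mini-batch method of Singh, Necoara and Kungurtsev [1], the corrected constraint is the most violated member of a random batch of size $\tau$.

Two ways of forming the batch are analyzed in [1]. *Nice sampling* draws a uniformly random $\tau$-subset. *Partition sampling* draws one of $m/\tau$ fixed blocks, which is convenient because each block can be stored contiguously or on one machine. Theorem 3.5 of [1] assigns the same regularity constant to both. That constant accounts only for the event that the batch contains the single most violated constraint. It leaves open the following question.

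> *Can the constraints always be partitioned so that the resulting sampling is as good as nice sampling, up to a constant factor? If not, how much is lost, and how many fixed batches remove the loss?*

Apart from [1], the closest works are [5, 6, 7, 8]. Projection onto the farthest of several sampled sets is studied in [5]. For linear feasibility it is the sampling Kaczmarz–Motzkin method of [6]. For equations, [7] bounds its progress through an iterate-dependent "dynamic range", which can lie anywhere between $1$ and $\tau$. These papers do not address the design of fixed batches. Partitions and nice sampling are compared numerically in [8], for a primal-dual method that uses the whole batch. Good partitions for block Kaczmarz come from matrix paving [9], which also concerns steps using the whole block. To our knowledge, the question above has not been studied for the most-violated rule.

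**Contributions.** Call the *price* of a sampling the ratio of its best regularity constant to that of nice sampling. For $\tau^2\le m$ we obtain the following worst-case prices of the best fixed batches, up to absolute constants.

| Constraints | Fixed batches | Lower bound | Upper bound |
|---|---|---|---|
| convex | $d$ partitions | $\tau^{1/d}$ | $\tau^{1/d}$ |
| linear inequalities in $\mathbb R^n$ | one partition | $\min(\tau,n/\log m)$ | $\min(\tau,n)$ |
| linear equations | one partition | $\log\tau/\log\log\tau$ | $\log\tau$ |

*Upper bounds*: the first two are attained by random partitions chosen without looking at the problem. In particular, one list of $\lceil\log_2\tau\rceil$ partitions matches nice sampling within a factor $32$ on all problems simultaneously. The third comes from a semidefinite program, whose value also determines the constant of nice sampling within $O(\log\tau)$.

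*Lower bounds*: they hold even when the batches and their probabilities are optimized for the instance. They are attained on linear systems with unit normals, where we show that the algorithm itself suffers the loss. The bound for equations is the most delicate one. It shows that there is no constant-factor analogue of paving for the most-violated rule.

**Content.** Section 2 defines the regularity constants. Section 3 proves the bounds in the table. Section 4 relates them to the behaviour of the algorithm, and Section 5 lists what remains open.

## 2. Notations and assumptions

The set $\mathcal Y$ is closed and convex, the functions $h_j$ are convex, and the feasible set $\mathcal X$ of (1) is nonempty and different from $\mathcal Y$. We write $[m]=\{1,\dots,m\}$ and assume throughout that

$$m=K\tau,\qquad 2\le\tau\le K,$$

with $K$ an integer. The letter $C$ denotes absolute constants. The vector of squared violations is $r(x)=\big((h_j(x))_+^2\big)_{j=1}^m$. We use the growth condition of [1].

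**Assumption 2.1.** There are $\bar c>0$ and $q\ge1$ such that $\operatorname{dist}^{2q}(x,\mathcal X)\le\bar c\,\max_jr_j(x)$ for all $x\in\mathcal Y$.

A *sampling* $S$ is a random subset of $[m]$ with at most $\tau$ elements. It is *uniform* if $\mathbb P(j\in S)=1/K$ for all $j$. Nice sampling is denoted by $\mathcal N$. A *partition sampling* draws one block of a fixed partition of $[m]$ into $K$ blocks of size $\tau$, with arbitrary block probabilities.

For $y\in\mathbb R^m_+$ put

$$\Phi_S(y)=\mathbb E\max_{j\in S}y_j,\qquad T(y)=\text{the mean of the $K$ largest entries of }y,$$

with $\max\emptyset=0$, and define

$$
c(S)=\sup_{x\in\mathcal Y\setminus\mathcal X}\frac{\operatorname{dist}^{2q}(x,\mathcal X)}{\Phi_S(r(x))},\qquad
c_*=\sup_{x\in\mathcal Y\setminus\mathcal X}\frac{\operatorname{dist}^{2q}(x,\mathcal X)}{T(r(x))}.
$$

Thus $c(S)$ is the best constant in the stochastic growth condition used in [1, 2]. For uniform $S$ we have $\Phi_S(y)\ge\max_jy_j/K$, which gives the estimate $c(S)\le\bar cm/\tau$ of [1].

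With $U_t=\{j:y_j>t\}$, we have

$$
\Phi_S(y)=\int_0^\infty\mathbb P(S\cap U_t\ne\emptyset)\,dt,\qquad T(y)=\int_0^\infty\min(1,|U_t|/K)\,dt. \tag{2}
$$

The next lemma is a form of the correlation gap inequality [10].

**Lemma 2.2.** *Every uniform sampling satisfies $\Phi_S\le T\le\tau\Phi_S$, and $\Phi_{\mathcal N}\ge(1-1/e)T$. Hence $c_*\le c(S)\le\tau c_*$ and $c_*\le c(\mathcal N)\le1.6\,c_*$.*

*Proof.* The union bound and (2) give $\Phi_S\le T$. A maximum is at least an average, so $\Phi_S(y)\ge\frac1m\sum_jy_j\ge T(y)/\tau$. Finally,

$$\mathbb P(\mathcal N\cap U\neq\emptyset)\ge1-(1-1/K)^{|U|}\ge(1-1/e)\min(1,|U|/K),$$

and (2) applies again. ∎

Nice sampling is therefore optimal among uniform samplings up to a factor $1.6$, and we may measure the price by $c(S)/c_*$. All our lower bounds use $\mathcal Y=\mathbb R^n$ and $q=1$.

## 3. Regularity constants of fixed mini-batches

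### 3.1. Convex constraints

By (2), a sampling is good if it hits every set of constraints about as often as $\mathcal N$ does. We first show that a short list of batches cannot do so. The two combinatorial arguments in this subsection adapt the standard ones for dispersers [11].

**Lemma 3.1.** *Let $d\ge1$ be an integer and let $S$ take at most $dK$ values. Then there is a set $U$ with $1\le|U|\le K$ and*

$$\mathbb P(S\cap U\ne\emptyset)\le16\,\tau^{-1/d}\,|U|/K.$$

*Proof.* If some index $j$ is never sampled, take $U=\{j\}$. Otherwise, for $d=1$ the batches form a partition, and we take its least likely block.

Let $d\ge2$ and $\theta=4\tau^{-1/d}$. If $\theta\ge1/4$, any set of size $K$ works, so assume $\theta<1/4$. Call $j$ *light* if $\mathbb P(j\in S)\le\theta$. Since $\theta^2\ge16/K$, at most $\tau/\theta\le\theta m/16$ indices are not light.

Let $d_j$ be the number of batches containing $j$. Since $\sum_jd_j\le dm$, the mean of $d_j$ over the light indices is at most $d(1+\theta)$. Jensen's inequality and $\theta^\theta\ge1/2$ give

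$$\sum_{j\text{ light}}\theta^{d_j}\ge\frac m2\Big(\frac\theta2\Big)^d\ge2K.$$

Mark each batch independently with probability $\theta$. Let $w$ be the total sampling probability of the marked batches. Let $U_0$ be the set of light indices all of whose batches are marked. For light $j$ we have $\mathbb E[w\mid j\in U_0]\le2\theta$, and so $\mathbb P(w\le4\theta\mid j\in U_0)\ge1/2$. Therefore

$$\mathbb E\big[|U_0|\,\mathbf 1_{w\le4\theta}\big]\ge K.$$

Some marking thus has $|U_0|\ge K$ and $w\le4\theta$. Any $K$-subset of this $U_0$ is hit only by marked batches, which proves the claim. ∎

**Theorem 3.2.** *Let $d\ge1$ be an integer.*

*(i) Draw $d$ independent uniformly random partitions into blocks of size $\tau$, and let $S$ pick one of their $dK$ blocks uniformly. With probability at least $0.95$, the bound*

$$c(S)\le16\,\tau^{1/d}c_*$$

*holds simultaneously for all problems (1) and all $q$.*

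*(ii) For the linear inequalities*

$$h_j(z,t)=z_j+t/\sqrt K\le0\quad\forall j=1:m,\qquad(z,t)\in\mathbb R^m\times\mathbb R, \tag{3}$$

*every sampling taking at most $dK$ values has $c(S)\ge\tau^{1/d}c_*/32$.*

*Proof.* (i) The case $d=1$ is in Lemma 2.2. Let $d\ge2$ and $\Lambda=16\tau^{1/d}$. By (2), it suffices that every set $U$ of size $1\le s\le K$ meet more than $ds/\Lambda$ blocks, since larger sets contain a $K$-subset.

If this fails for $U$, some family of $l=\lfloor ds/\Lambda\rfloor$ blocks includes every block meeting $U$. Fix $U$ and the labels of such a family, with $l_i$ blocks in partition $i$. Put $u=s/K$. The probability of this event is at most

$$\prod_{i=1}^d(l_i/K)^s\le(u/\Lambda)^{ds}.$$

There are at most $(e\tau/u)^s$ sets $U$ and at most $(e\Lambda/u)^{ds/\Lambda}$ families. Since $u\le1$ and $(e\Lambda)^{1/\Lambda}\le2$, the failure probability at size $s$ is at most

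$$\Big[e\tau\,u^{d-1-d/\Lambda}(e\Lambda)^{d/\Lambda}\Lambda^{-d}\Big]^s\le(e/8^d)^s\le(e/64)^s.$$

The sum over $s\ge1$ is less than $0.05$.

(ii) At any point, let $y_j=(h_j)_+$ and let $\eta$ be the $K$th largest $y_j$. Decreasing $t$ by $\eta\sqrt K$ and each $z_j$ by $(y_j-\eta)_+$ produces a feasible point. The squared length of this move is

$$K\eta^2+\sum_j(y_j-\eta)_+^2\le K\,T(r),$$

so $c_*\le K$.

Now take $U$ from Lemma 3.1, put $s=|U|$, and consider the point $(\mathbf 1_U,0)$. There $r=\mathbf 1_U$. The linear function $\sum_{j\in U}h_j$ has value $s$ at this point, and its gradient has squared norm $s+s^2/K\le2s$. The squared distance to $\mathcal X$ is thus at least $s/2$. It follows that $c(S)\ge K\tau^{1/d}/32$. ∎

Thus $d=\lceil\log_2\tau\rceil$ partitions have price at most $32$. Conversely, a bounded price on the single system (3) requires $\Omega(K\log\tau)$ distinct batches.

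For nonlinear constraints, the loss of order $\tau$ already occurs in the plane.

**Example.** Take a regular polygon $\mathcal X=\{x:\langle w_U,x\rangle\le1\ \forall U\}$ whose unit normals $w_U$ are indexed by the $\tau$-subsets $U$ of $[m]$. Put $h_j(x)=\max_{U\ni j}\langle w_U,x\rangle-1$. An infeasible point violates some side, and hence $\tau$ constraints, by at least $\operatorname{dist}(x,\mathcal X)/\sqrt2$. Thus $c_*\le2K/\tau$. Just outside the midpoint of side $U$ we have $r(x)=\operatorname{dist}^2(x,\mathcal X)\mathbf 1_U$. Choosing for $U$ the least likely block gives $c(S)\ge K$ for every partition sampling.

### 3.2. Linear inequalities

For affine constraints the dimension limits the loss. We use two known results.

- The Sauer–Shelah lemma [12]: a family of subsets of $[m]$ with VC dimension at most $v$ has at most $(m+1)^v$ members.
- The existence of restricted isometries [13]: for $1\le s\le m$ there is a matrix $R$ with $m$ columns and at most $Cs\log m$ rows such that $\frac12\|\lambda\|^2\le\|R\lambda\|^2\le2\|\lambda\|^2$ for all $s$-sparse $\lambda$.

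**Theorem 3.3.** *(i) Let the $h_j$ be affine on $\mathbb R^n$. With probability at least $1-1/K$, a uniformly random partition with equiprobable blocks satisfies*

$$c(S)\le\min(\tau,3n+9)\,c_*.$$

*(ii) For every integer $1\le s\le\tau$ there are $m$ homogeneous linear inequalities with unit normals, in dimension at most $Cs\log m$, for which every partition sampling has $c(S)\ge s\,c_*/C$.*

*Proof.* (i) Put $\Lambda=3n+9$. The level sets $\{j:h_j(x)>t\}$ are cut out by homogeneous halfspaces in $\mathbb R^{n+2}$. Their number is therefore at most $(m+1)^{n+2}\le K^{3n+6}$.

In each nonempty level set $U$, fix a subset of size $s=\min(|U|,K)$. If this subset meets fewer than $s/\Lambda$ blocks, it is covered by $l=\lfloor s/\Lambda\rfloor$ blocks, where $1\le l\le K/e$. This has probability at most

$$\binom Kl(l/K)^s\le e^l(l/K)^{(\Lambda-1)l}\le(l/K)^{(\Lambda-2)l}\le K^{-3n-7},$$

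because $(l/K)^l$ decreases on $[1,K/e]$. A union bound and (2) give $c(S)\le\Lambda c_*$ with the stated probability. The factor $\tau$ comes from Lemma 2.2.

(ii) Let $R_j$ be the columns of $R$, and put $h_j(x)=\langle a_j,x\rangle$ with

$$a_j=\big(R_j,\ s^{-1/2},\ -\eta(1,j,\dots,j^{2s})\big).$$

Here $\eta>0$ is so small that the last component has norm at most $1/s$. As for cyclic polytopes, this component lets us single out any $s$ constraints.

We first bound $c_*$. Let $\lambda\ge0$. Sort its entries decreasingly and split it into pieces $\lambda^0,\lambda^1,\dots$ of $s$ consecutive entries. Then $\sum_{i\ge1}\|\lambda^i\|\le\|\lambda\|_1/\sqrt s$, and so $\|\lambda^0\|\le\sqrt2\|R\lambda\|+2\|\lambda\|_1/\sqrt s$. Consequently,

$$\|\lambda\|+\frac{\|\lambda\|_1}{\sqrt s}\le\sqrt2\|R\lambda\|+\frac{4\|\lambda\|_1}{\sqrt s}\le\sqrt{18}\,\Big\|\sum_j\lambda_ja_j\Big\|.$$

Separating the $s$ largest violations from the others, we also get

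$$\sum_j\lambda_jh_j(x)\le\sqrt{K\,T(r(x))}\,\Big(\|\lambda\|+\frac{\|\lambda\|_1}{\sqrt s}\Big).$$

For $x\notin\mathcal X$, the distance to the cone $\mathcal X$ is the supremum of $\sum_j\lambda_jh_j(x)/\|\sum_j\lambda_ja_j\|$ over nonzero $\lambda\ge0$. Hence $c_*\le18K$.

Now let $U$ be an $s$-subset of the least likely block. Let $p$ be the coefficient vector of the polynomial $\prod_{i\in U}(t-i)^2$. At $x=(0,\sqrt s,p/\eta)$ we have $h_j(x)=1-\prod_{i\in U}(j-i)^2$, so $r(x)=\mathbf 1_U$ and $\Phi_S(r(x))\le1/K$. Moreover $\|\sum_{j\in U}a_j\|^2\le4s$, which gives $\operatorname{dist}^2(x,\mathcal X)\ge s/4$. Thus $c(S)\ge sK/4$.

Finally, $\|a_j\|^2\in[1/2,4]$, so normalizing the $a_j$ changes $c(S)/c_*$ by a factor of at most $8$. ∎

### 3.3. Linear equations: a good partition

Let $h_j(x)=|\langle a_j,x\rangle-b_j|$, $\mathcal Y=\mathbb R^n$ and $q=1$. After translating and restricting to the span of the $a_j$, we may assume $b=0$ and $\mathcal X=\{0\}$. Consider the semidefinite program

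$$
\lambda^*=\max_{\pi\in\Delta}\ \lambda_{\min}\Big(\sum_j\pi_ja_ja_j^T\Big),\qquad
\Delta=\Big\{\pi:\ 0\le\pi_j\le\tfrac1K,\ \sum_j\pi_j=1\Big\}. \tag{4}
$$

Without the cap $1/K$, this is the program of [14] for the sampling probabilities of randomized Kaczmarz. We compare it with $c_*$ by randomized rounding, in the spirit of [15].

**Theorem 3.4.** *We have $\lambda^*\le1/c_*\le(3+2\ln\tau)\lambda^*$. Sort the constraints by decreasing optimal weight $\pi_j$ and deal them cyclically into $K$ equiprobable blocks. The resulting partition sampling satisfies*

$$c(S)\le2/\lambda^*\le(6+4\ln\tau)\,c_*.$$

*Proof.* Since $T(y)=\max_{\pi\in\Delta}\langle\pi,y\rangle$, we have $1/c_*\ge\lambda^*$.

By the minimax theorem there is $W\succeq0$ with trace one such that the numbers $w_j=a_j^TWa_j$ satisfy $T(w)=\lambda^*$. Let $x$ be a centered Gaussian vector with covariance $W$. For every $u\ge0$,

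$$T(r(x))\le u+\frac1K\sum_j(r_j(x)-u)_+.$$

Take $u=2\lambda^*\ln\tau$. The $K$ indices with the largest $w_j$ contribute at most $\lambda^*$ to the expectation of the last term. Every other index has $w_j\le\lambda^*$, so $\mathbb P(r_j(x)>t)\le e^{-t/(2\lambda^*)}$ and $\mathbb E(r_j(x)-u)_+\le2\lambda^*/\tau$. Therefore

$$1/c_*=\mathbb E\|x\|^2/c_*\le\mathbb E\,T(r(x))\le(3+2\ln\tau)\lambda^*.$$

In the dealing, the first weight a block receives is at most $1/K$. Each later weight is at most the mean weight of the preceding round. So every block has total weight at most $2/K$, and

$$\Phi_S(r(x))\ge\tfrac12\langle\pi,r(x)\rangle\ge\tfrac12\lambda^*\|x\|^2.\qquad∎$$

One can avoid solving (4) at the cost of another logarithm. For a block $B$ of a uniformly random partition, Hoeffding's comparison with sampling with replacement [16] gives

$$\mathbb E\exp\Big(K\sum_{j\in B}\pi_j\Big)\le\Big(1+\frac{e-1}\tau\Big)^\tau\le e^2.$$

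With probability at least $1-1/K$, all blocks then have weight at most $(2+2\ln K)/K$, and the price is $O(\log K\log\tau)$.

### 3.4. Linear equations: no partition is good enough

The previous lower bounds used points that violate a few inequalities and satisfy all others. For equations, such points can be combined linearly, and the combinations may be difficult for nice sampling too. We need a system in which nice sampling detects every vector well, while every partition poorly detects some vector. The construction has two ingredients.

Fix a power of two $s\ge2$ with $s^2\le K$, and put

$$\theta=s^{-2},\quad D=(16s^2)^s,\quad M=D^4K,\quad G=\lfloor K/s^2\rfloor,\quad\kappa=\lceil DM/G\rceil.$$

Then $G\ge K/(2s^2)$, $DM\le G\kappa\le2DM$ and $2s\le\kappa\le D^6$.

The first ingredient is a locally sparse hypergraph in which every large vertex set contains many edges. It is built by the random method used for sparse hypergraphs of high chromatic number [17].

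**Lemma 3.5.** *There is an indexed family $\mathcal E$ of $s$-subsets of $[M]$, called edges and divided into $G$ groups of $\kappa$ edges, with the following properties.*

*(A) Let $H\subseteq\mathcal E$ and $J\subseteq[M]$ have at most $K$ elements each. Then each incidence $v\in I$, with $v\in J$ and $I\in H$, can be assigned to $v$ or to $I$ so that no vertex or edge receives more than two incidences.*

*(B) Every set $V$ of at least $\theta M$ vertices contains a family $\mathcal M$ of at least $G/2$ disjoint edges, from distinct groups, such that each edge outside $\mathcal M$ has at most one vertex in $\bigcup\mathcal M$.*

*Proof.* Choose all edges independently and uniformly. We show that three events hold together with positive probability.

*(a) Every set of at least $\theta M/2$ vertices contains edges from more than $G/2$ groups.* An edge falls inside a given such set with probability at least $(\theta/4)^s\ge16/D$. The failure probability is thus at most $2^M2^Ge^{-8G\kappa/D}\le(4e^{-8})^M$.

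*(b) In the bipartite incidence graph, any $\nu\le2K$ nodes span at most $2\nu$ incidences.* There are at most $3DM$ nodes. A set of $\nu$ nodes has at most $\nu^2/4$ possible incidences, and $2\nu$ prescribed ones are all present with probability at most $(s/M)^{2\nu}$. The failure probability is at most

$$\sum_{\nu=1}^{2K}\Big(\frac{3eDM}\nu\Big)^\nu\Big(\frac{e\nu s}{8M}\Big)^{2\nu}\le\sum_{\nu\ge1}\Big(\frac{2s^2}{D^3}\Big)^\nu<\frac17.$$

*(c) There is a set $Z$ of at most $\theta M/4$ vertices such that, outside $Z$, each vertex lies in at most $D^2$ edges and no pair of vertices lies in two edges.* By counting incidences, at most $2sM/D\le\theta M/8$ vertices lie in more than $D^2$ edges. The expected number of pairs lying in two edges is at most $\frac14M^2(G\kappa)^2(s/M)^4\le D^2s^4$. With probability at least $1/2$, these pairs involve at most $4D^2s^4\le\theta M/8$ vertices.

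Fix an outcome satisfying (a)–(c). Property (A) follows from (b) and Hall's theorem, applied with two copies of each node.

For (B), choose edges in $V\setminus Z$ one at a time. Suppose fewer than $G/2$ have been chosen. Discard the vertices of all edges that meet a chosen edge. This discards at most $Gs^2D^2\le\theta M/4$ vertices, so at least $\theta M/2$ vertices of $V\setminus Z$ remain. By (a), they contain an edge from an unused group, which we choose next. By construction no edge meets two chosen edges. By (c), a chosen edge shares at most one vertex with any other edge. ∎

The second ingredient is a small family of sign vectors that detects every vector whose mass is spread out. It combines signed hashing [18] with the fourth moment method [19].

**Lemma 3.6.** *There is $\Sigma\subseteq\{\pm1\}^\kappa$ with $|\Sigma|\le2^s(2\kappa)^4$ such that*

$$\|z\|\le\frac2{\sqrt s}\max_{\sigma\in\Sigma}|\langle\sigma,z\rangle|+3\|z'\|\qquad\forall z\in\mathbb R^\kappa,$$

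*where $z'$ keeps the $s$ entries of $z$ of largest magnitude.*

*Proof.* Take a field of characteristic two whose size lies in $[\kappa,2\kappa)$. Evaluate a random polynomial of degree at most three at $\kappa$ distinct points. Since $2s$ divides the field size, this gives the coordinates four-wise independent uniform labels in $[s]\times\{\pm1\}$, that is, a bucket and a sign. Let $\Sigma$ consist of all resulting sign vectors, with the signs in any collection of buckets flipped.

Put $z''=z-z'$. If $\|z''\|\le\|z'\|$, the claim is clear. Otherwise $\|z''\|_\infty^2\le\|z''\|^2/s$. The signed sum $X_b$ of the entries of $z''$ in bucket $b$ then satisfies

$$\mathbb EX_b^2=\|z''\|^2/s,\qquad\mathbb EX_b^4\le4\|z''\|^4/s^2.$$

Hölder's inequality gives

$$\mathbb E|X_b|\ge\frac{(\mathbb EX_b^2)^{3/2}}{(\mathbb EX_b^4)^{1/2}}\ge\frac{\|z''\|}{2\sqrt s}.$$

Summing over the buckets, some $\sigma\in\Sigma$ has $\langle\sigma,z''\rangle\ge\sqrt s\|z''\|/2$. Since $|\langle\sigma,z'\rangle|\le\sqrt s\|z'\|$, the claim follows. ∎

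**Theorem 3.7.** *For all sufficiently large $\tau$ and all $K\ge\tau$, there is a system of $m=K\tau$ homogeneous linear equations with unit normals for which every partition sampling satisfies*

$$c(S)\ge\frac{\log\tau}{C\log\log\tau}\,c_*.$$

*Proof.* Let $s$ be the largest power of two with $D^{25}\le\tau$. Then $s\ge\log\tau/(C\log\log\tau)$.

*Step 1: the system.* The variable is $x\in\mathbb R^{\mathcal E}$, and $x^i$ is its restriction to group $i$. For $v\in[M]$ put $y_v=\sum_{I\ni v}x_I$. The equations set the following linear forms to zero. First, there are the $M$ *vertex forms* $s\,y_v$. Second, each group $i$ has the following *test forms*, each repeated $s^2$ times:

- $y_v$, for each vertex $v$ of an edge in group $i$;
- $n_I=\sum_{v\in I}y_v-sx_I$, for each edge $I$ in group $i$;
- $\langle\sigma,x^i\rangle$, for each $\sigma\in\Sigma$.

The number of forms is at most

$$K\big(D^4+2sD^6+2^{s+4}D^{24}\big)\le KD^{25}/2\le m-K.$$

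We add zero forms to reach exactly $m$ forms. Normalization is postponed to Step 4.

*Step 2: nice sampling detects every vector.* Fix $x$ and put $Q=K\,T(r(x))/s^2$. Let $\rho_i$ be the largest magnitude of a test form of group $i$. Let $J$ index the $K$ largest values of $|y_v|$. Since $Gs^2\le K$, the definition of $T$ gives

$$\sum_i\rho_i^2\le Q,\qquad\sum_{v\in J}y_v^2\le Q,\qquad|y_v|\le\sqrt{Q/K}\quad\forall v\notin J. \tag{5}$$

Let $H$ contain, from each group, the $s$ edges with the largest $|x_I|$. Then $|H|=Gs\le K/s$. Apply property (A) to $H$ and $J$. For $I\in H$, let $z_I$ be the sum of $|y_v|$ over those $v\in I\cap J$ whose incidence with $I$ is assigned to $v$. Each $z_I$ has at most $s$ terms, and each vertex occurs in at most two of these sums. Hence $\sum_{I\in H}z_I^2\le2sQ$.

If $I\in H$ belongs to group $i$, the identity $sx_I=\sum_{v\in I}y_v-n_I$ gives

$$s|x_I|\le z_I+3\rho_i+s\sqrt{Q/K}.$$

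Here $3\rho_i$ accounts for $n_I$ and the at most two incidences assigned to $I$. The last term accounts for the vertices outside $J$. Taking Euclidean norms over $H$ and using (5), we get

$$s\|x_H\|\le(\sqrt2+3+1)\sqrt{sQ}\le6\sqrt{sQ}.$$

Lemma 3.6, applied in every group, now yields

$$\|x\|\le2\sqrt{Q/s}+3\|x_H\|\le20\sqrt{Q/s}.$$

Thus $\mathcal X=\{0\}$ and

$$c_*\le400K/s^3. \tag{6}$$

*Step 3: every partition poorly detects some vector.* Fix a partition sampling. Let $p_B$ be the probability of block $B$, and let $m_B\le\tau$ be the number of vertex forms in it. Order the blocks with $m_B>0$ by increasing $p_B/m_B$. Take the shortest initial segment containing at least $\theta M$ vertex forms, and let $V$ be the corresponding vertex set. Then $|V|\le\theta M+\tau\le2\theta M$. Because of the ordering, these blocks have total probability at most $|V|/M\le2\theta$.

Take $\mathcal M$ from property (B) and let $x=\mathbf 1_{\mathcal M}$. Then $\|x\|^2\ge K/(4s^2)$, and $y$ is the indicator of $\bigcup\mathcal M\subseteq V$. We have $n_I=0$ for $I\in\mathcal M$ and $n_I\in\{0,1\}$ otherwise. Each $x^i$ has at most one nonzero entry. So all test forms have magnitude at most one.

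The vertex forms have magnitude at most $s$ and vanish outside the selected blocks. Hence $\Phi_S(r(x))\le1+2\theta s^2=3$, and

$$c(S)\ge K/(12s^2). \tag{7}$$

*Step 4: unit normals.* Write the forms as $\langle a_j,x\rangle$. Introduce a scalar variable $t$ and, for small $\delta>0$, replace them by

$$\delta\langle a_j,x\rangle+\sqrt{1-\delta^2\|a_j\|^2}\;t.$$

Let $\tilde r$ be the new vector of squared residuals. At least $K$ of the old forms were zero, so $t^2\le T(\tilde r)$. The map $u\mapsto T\big((u_j^2)_j\big)^{1/2}$ is a norm, so the triangle inequality gives $\delta^2T(r(x))\le4T(\tilde r)$.

By (6), the new system has $c_*\le1+1600K/(s^3\delta^2)$. The points of Step 3, with $t=0$, give $c(S)\ge K/(12s^2\delta^2)$. For small $\delta$ the ratio is at least $s/20000$. ∎

## 4. Mini-batch stochastic subgradient projection algorithm

Our upper bounds on $c(S)$ can be substituted wherever the stochastic growth condition is used. For the lower bounds, we must check that a large $c(S)$ slows down the algorithm itself. We consider the method of [1] with $\mathcal Y=\mathbb R^n$, exact objective subgradients, a constant stepsize $\alpha$ and relaxation parameter one.

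> **Algorithm 1 (Mini-batch SSP).** Given $x_0$, for $k\ge0$:
>
> 1. Set $v_k=x_k-\alpha\nabla F(x_k)$.
> 2. Draw an independent copy $S_k$ of $S$ and choose $j_k\in\arg\max_{j\in S_k}h_j(v_k)$.
> 3. Set $x_{k+1}=v_k-\dfrac{(h_{j_k}(v_k))_+}{\|\nabla h_{j_k}(v_k)\|^2}\nabla h_{j_k}(v_k)$, or $x_{k+1}=v_k$ if no sampled constraint is violated.

Suppose that $(h_j)_+=\operatorname{dist}(\cdot,\mathcal X_j)$ for closed convex cones $\mathcal X_j$. Step 3 is then the projection onto $\mathcal X_{j_k}$. This covers the systems of Theorems 3.3(ii) and 3.7, and also (3) after a common rescaling. The upper estimates in the next theorem are standard, see [2, 3].

**Theorem 4.1.** *In this setting, let $q=1$ and $c=c(S)<\infty$.*

*(i) If $F\equiv0$, then*

$$1-\sqrt{k/c}\ \le\ \sup_{x_0\notin\mathcal X}\frac{\mathbb E\operatorname{dist}(x_k,\mathcal X)}{\operatorname{dist}(x_0,\mathcal X)}\ \le\ e^{-k/(2c)}.$$

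*(ii) Let $\hat x_k=\frac1k\sum_{i<k}x_i$. Taking the supremum over $x_0\in\mathcal X$ and over convex $1$-Lipschitz objectives that attain their minimum on $\mathcal X$, we have*

$$\frac\alpha2\Big(\frac{ck}{c+k}-1\Big)\ \le\ \sup_{F,x_0}\mathbb E\operatorname{dist}(\hat x_k,\mathcal X)\ \le\ 2\alpha c.$$

*Proof.* The projection inequality and the definition of $c$ give

$$\mathbb E\operatorname{dist}^2(x_{k+1},\mathcal X)\le(1-1/c)\,\mathbb E\operatorname{dist}^2(v_k,\mathcal X).$$

This proves the upper bound in (i). In (ii), $\delta_k=(\mathbb E\operatorname{dist}^2(x_k,\mathcal X))^{1/2}$ satisfies $\delta_{k+1}\le(1-\frac1{2c})(\delta_k+\alpha)$. Hence $\delta_k\le2\alpha c$, and convexity of the distance gives the upper bound.

For the lower bounds, fix $0<c'<c$. Choose $y$ with $t=\operatorname{dist}(y,\mathcal X)>0$ and $\Phi_S(r(y))\le t^2/c'$. By homogeneity, $t$ can be prescribed arbitrarily. If $x^+=\Pi_{\mathcal X_j}(v)$, then

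$$\langle v-x^+,y-x^+\rangle\le\|v-x^+\|\operatorname{dist}(y,\mathcal X_j),$$

and therefore $\|x^+-y\|^2\le\|v-y\|^2+r_j(y)$. Since $j_k\in S_k$, we obtain

$$\mathbb E\|x_{k+1}-y\|^2\le\mathbb E\|v_k-y\|^2+t^2/c'. \tag{8}$$

For (i), take $x_0=y$. Then (8) gives $\mathbb E\|x_k-y\|\le t\sqrt{k/c'}$, and the triangle inequality applies.

For (ii), take $x_0=\Pi_{\mathcal X}(y)$, $\nu=(y-x_0)/t$ and $F(x)=-\langle\nu,x\rangle$. This objective is minimized over $\mathcal X$ at $x_0$. Summing (8), we get

$$0\le t^2+k\Big[2\alpha\big(\mathbb E\langle\nu,\hat x_k-x_0\rangle-t\big)+\alpha^2+t^2/c'\Big].$$

Now use $\langle\nu,\hat x_k-x_0\rangle\le\operatorname{dist}(\hat x_k,\mathcal X)$ and set $t=\alpha c'k/(c'+k)$. Letting $c'\to c$ finishes both parts. ∎

The prices of Section 3 are therefore paid by the algorithm. On our examples, the worst-case number of iterations needed to halve the infeasibility is $\Theta(c(S))$. With an objective, when $k\ge c(S)\ge4$, the worst-case infeasibility of the averaged iterate is at least $c(S)/(16\,c(\mathcal N))$ times that of nice sampling with the same stepsize.

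## 5. Conclusions

Partition sampling and nice sampling are not interchangeable when the most violated constraint of the batch is used. In general the best partition can lose a factor of the order of the batch size, and $d$ partitions reduce the worst-case loss to exactly order $\tau^{1/d}$. For linear inequalities the loss is also limited by the dimension. For linear equations it is $(\log\tau)^{1-o(1)}$ in the worst case.

Two gaps remain: a factor $\log m$ in Theorem 3.3, and a factor $\log\log\tau$ between Theorems 3.4 and 3.7. The constants in Theorem 3.7 are large, so that result is asymptotic. All our lower bounds concern worst-case instances, and we have not measured the loss on practical data.
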